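# A short proof of convergence and rates for an extrapolated proximal difference-of-convex algorithm under the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the extrapolated proximal difference-of-convex algorithm studied by Gao and Wen. Suppose that the objective is level-bounded, the extrapolation parameters are nonnegative with supremum less than one, and an auxiliary function has the Kurdyka–Łojasiewicz (KL) property. Their main result says that the iterates then have finite length and converge to a stationary point, and that a KL exponent, when there is one, yields finite, linear or polynomial convergence. We give a short, self-contained proof under the same assumptions. We transfer the KL inequality to a tail sum of squared steps, which gives one inequality for one scalar function. Integrating this function bounds the length of the trajectory, and integrating its square bounds the number of iterations. No recursive inequality has to be solved.

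**Keywords** Difference-of-convex optimization · Extrapolation · Kurdyka–Łojasiewicz inequality · Finite length · Convergence rate

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

Many models in sparse recovery and statistical learning combine a smooth loss with a difference-of-convex (DC) penalty. They lead to the problem

$$\min\{\Psi(x):=f(x)+g_n(x)-g_s(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Throughout the paper, $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient ($L>0$), $g_n:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex, $g_s:\mathbb R^n\to\mathbb R$ is convex, and $\Psi$ is level-bounded.

Wen et al. [15] introduced a proximal DC algorithm with extrapolation for (1.1). Their proof that the whole sequence converges uses the Kurdyka–Łojasiewicz (KL) property and a smoothness condition on $g_s$. Liu et al. [11] removed the smoothness condition by working with

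$$H(x,\xi,v):=f(x)+g_n(x)-\langle x,\xi\rangle+g_s^*(\xi)+\frac\mu2\|x-v\|^2\tag{1.2}$$

for $\mu=L$. Gao and Wen [9] proposed a new family of extrapolation parameters $\{\beta_k\}$ and allowed any $\mu\in[L\bar\beta^2,L]$, where $\bar\beta=\sup_k\beta_k<1$. Their main result consists of global convergence when $H$ is a KL function [9, Theorem 4.2] and rates when $H$ has a KL exponent [9, Theorem 4.3].

These analyses follow the scheme of Attouch, Bolte and their coauthors [2, 3, 5]; see [13, 16] for more general frameworks. The scheme has to deal with a lag: the subgradient at an iterate is bounded by steps that precede the next decrease of the potential. The lag is paid for twice. Finite length requires a Young-type inequality to absorb the earlier steps. The polynomial rate then requires solving an implicit recursion, such as

$$S_k^{\theta/(1-\theta)}\le C(S_{k-2}-S_k)\tag{1.3}$$

for the remaining length $S_k$. At this point both [9] and [15] refer to the argument of [2, Theorem 2]. Frankel et al. [8, Theorem 4] and Bento et al. [4, Theorem 2] use function values instead. They also reach an implicit recursion, which they solve by cases according to the ratio of consecutive terms.

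For explicit gradient-type methods there is no lag, and a much shorter argument is known. Finite length follows by direct telescoping [1]. Rates follow by integrating the squared derivative of the desingularizing function [8, Theorem 5], as in continuous time [6].

In this paper, we make that shorter argument apply to the extrapolated algorithm. Instead of the gap in $H$, we measure progress by a tail sum of squared steps that starts early enough to contain the lagging steps. Tail integrals of a squared velocity were used with the Łojasiewicz inequality by Feireisl and Simondon [7]. The change costs one extra square-root term. Such terms appear in the treatment of implicit schemes by Merlet and Pierre [12] and in [8, Theorem 3], and they are related to the KL calculus of Li and Pong [10]. Our contribution is to combine these ideas as follows.

- We derive the finite length and the linear and polynomial rates of [9] from a single inequality (Proposition 4.1). Both the absorption step and the recursion (1.3) disappear.
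- We prove both theorems of [9] at full strength from textbook facts. We do not invoke a lemma of [9], an abstract convergence theorem, a uniformization lemma or a lemma on numerical sequences.
- We treat all $\mu\in[L\bar\beta^2,L]$ at once. This includes the left endpoint, where a denominator in the proof of [9] can vanish.

Section 2 lists the facts we use, and Sect. 3 recalls the algorithm. Section 4 contains the proof and compares it with earlier ones. Section 5 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential, which is the usual subdifferential for convex functions, and $P^*$ for the conjugate of $P$. A function is level-bounded if all its lower level sets are bounded. A proper closed level-bounded function is bounded below. We use the following standard facts; see, e.g., [14].

**(P1)** Let $P$ be proper, closed and convex. Then $P(x)+P^*(\xi)\ge\langle x,\xi\rangle$. Equality is equivalent to $\xi\in\partial P(x)$ and to $x\in\partial P^*(\xi)$. The graph of $\partial P$ is closed. If $P$ is finite everywhere, then $P$ is continuous, and $\partial P$ is nonempty-valued and bounded on bounded sets.

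**(P2)** For all $x,y$, we have $0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2$.

**(P3)** If $u$ minimizes an $L$-strongly convex function $P$, then $P(u)+\frac L2\|x-u\|^2\le P(x)$ for all $x$.

**(P4)** If $P$ is proper and closed and $Q$ is continuously differentiable, then $\partial(P+Q)=\partial P+\nabla Q$.

For $\eta\in(0,\infty]$, let $\Xi_\eta$ consist of the continuous concave functions $\phi:[0,\eta)\to[0,\infty)$ with $\phi(0)=0$ that have a continuous positive derivative on $(0,\eta)$. For such a function, $\phi'$ is nonincreasing and $\int_0^t\phi'=\phi(t)$ for $t<\eta$.

**Definition 2.1** (*Kurdyka–Łojasiewicz property*) A proper closed function $P$ is a *KL function* if every $\hat z\in\operatorname{dom}\partial P$ admits an open neighborhood $U$, a number $\eta\in(0,\infty]$ and a function $\phi\in\Xi_\eta$ such that

$$\phi'(P(z)-P(\hat z))\operatorname{dist}(0,\partial P(z))\ge1$$

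whenever $z\in U$ and $P(\hat z)<P(z)<P(\hat z)+\eta$. It has *exponent* $\theta\in[0,1)$ if one can always take $\phi(t)=ct^{1-\theta}$, where $c>0$ may depend on $\hat z$.

## 3 Extrapolated proximal difference-of-convex algorithm

The method analyzed in [9] is the following.

---

**Extrapolated proximal difference-of-convex algorithm (EPDCA)**

**Input:** $x^{-1}=x^0\in\operatorname{dom}g_n$ and $\{\beta_k\}\subseteq[0,1)$ with $\bar\beta:=\sup_k\beta_k<1$.

**for** $k=0,1,2,\dots$, choose $\xi^{k+1}\in\partial g_s(x^k)$ and set

$$\begin{aligned}
y^k&=x^k+\beta_k(x^k-x^{k-1}),\\
x^{k+1}&=\arg\min_{x\in\mathbb R^n}\Big\{g_n(x)+\langle\nabla f(y^k)-\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\Big\}.
\end{aligned}\tag{3.1}$$

**end for**

---

**Remark 3.1** The condition $\bar\beta<1$ is a standing assumption of the analysis in [9, Sect. 4]. Gao and Wen take $\beta_k=(t_{k-1}-1)/t_k$ with $t_k=ak^\omega+b$, and they enforce the condition by freezing $\beta_k$ after finitely many iterations. The particular formula plays no role below.

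## 4 Convergence analysis

In this section, $\{x^k\}$ and $\{\xi^k\}$ are generated by EPDCA, and $H$ is given by (1.2) with a fixed $\mu\in[L\bar\beta^2,L]$. Put $F:=f+g_n$ and

$$z^k:=(x^k,\xi^k,x^{k-1}),\qquad d_k:=\|x^k-x^{k-1}\|,\qquad s_k:=\sqrt{d_{k-1}^2+d_k^2}\qquad(k\ge1),$$

with $d_0=0$. The function $H$ is the sum of the convex function $F(x)+g_s^*(\xi)$ and a quadratic. Hence (P1) and (P4) give

$$p\in\partial F(x),\ \ \xi\in\partial g_s(u)\quad\Longrightarrow\quad\big(p-\xi+\mu(x-v),\ u-x,\ \mu(v-x)\big)\in\partial H(x,\xi,v).\tag{4.1}$$

The first two results do not use the KL property. They condense the estimates of [11, Proposition 3.1] and [9].

**Lemma 4.1** *Let $\delta:=\frac L2(1-\bar\beta^2)$ and $A:=5L+1$. The sequence $\{z^k\}$ is bounded, and $\Psi(x^k)$ and $H(z^k)$ converge to a common limit $\zeta\in\mathbb R$. Moreover, for all $k\ge1$,*

$$\delta\sum_{j>k}d_j^2\le H(z^k)-\zeta,\tag{4.2}$$

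$$\operatorname{dist}(0,\partial H(z^k))\le As_k.\tag{4.3}$$

*Proof* Let $W_k:=H(z^k)+\frac{L-\mu}2d_k^2$. Up to an additive constant, the objective in (3.1) is the $L$-strongly convex function

$$M_k(x):=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+\frac L2\|x-y^k\|^2+g_n(x)-\langle x,\xi^{k+1}\rangle+g_s^*(\xi^{k+1}).$$

Therefore

$$W_{k+1}\le M_k(x^{k+1})+\frac L2d_{k+1}^2\le M_k(x^k)\le\Psi(x^k)+\frac L2\bar\beta^2d_k^2\le\min\{H(z^k),\,W_k-\delta d_k^2\}.\tag{4.4}$$

The first inequality is the upper bound in (P2), and the second is (P3). The third uses the lower bound in (P2) and the equality case of (P1). The last uses $\mu\ge L\bar\beta^2$ and the bound $\Psi(x^k)+\frac\mu2d_k^2\le H(z^k)$ from (P1).

Thus $\{W_k\}$ is nonincreasing and $\inf\Psi\le\Psi(x^k)\le H(z^k)\le W_k\le W_1<\infty$. So $W_k$ has a finite limit $\zeta$, the sequence $\{x^k\}$ is bounded, and $\{\xi^k\}$ is bounded by (P1). Summing $\delta d_j^2\le W_j-W_{j+1}$ over $j>k$ and using $W_{k+1}\le H(z^k)$ gives (4.2). In particular $d_k\to0$, and (4.4) squeezes both $\Psi(x^k)$ and $H(z^k)$ to $\zeta$.

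Finally, the optimality condition for $x^k$ reads

$$p^k:=\xi^k+\nabla f(x^k)-\nabla f(y^{k-1})-L(x^k-y^{k-1})\in\partial F(x^k),$$

and we have

$$\|p^k-\xi^k\|\le2L\|x^k-y^{k-1}\|\le2L(d_k+d_{k-1})\le3Ls_k.\tag{4.5}$$

Applying (4.1) at $z^k$ with $p=p^k$ and $u=x^{k-1}$ yields a subgradient of norm at most $3Ls_k+(2\mu+1)d_k\le As_k$. □

**Definition 4.1** A point $x$ is *stationary* for $\Psi$ if $0\in\nabla f(x)+\partial g_n(x)-\partial g_s(x)$, that is, if $\partial F(x)\cap\partial g_s(x)\neq\emptyset$.

**Theorem 4.1** (Global subsequential convergence) *Every accumulation point of $\{z^k\}$ has the form $\hat z=(\hat x,\hat\xi,\hat x)$, where $\hat x$ is stationary for $\Psi$. It satisfies $0\in\partial H(\hat z)$ and $H(\hat z)=\zeta$.*

*Proof* Let $z^{k_j}\to\hat z$. The form of $\hat z$ follows from $d_k\to0$. By (4.5) and the closedness of the graphs, $\hat\xi\in\partial F(\hat x)\cap\partial g_s(\hat x)$. Hence $\hat x$ is stationary, $0\in\partial H(\hat z)$ by (4.1), and $H(\hat z)=\Psi(\hat x)$ by (P1). Since $F$ is closed and $F(x^{k_j})\le F(\hat x)+\langle p^{k_j},x^{k_j}-\hat x\rangle$, we have $F(x^{k_j})\to F(\hat x)$. As $g_s$ is continuous, $\Psi(\hat x)=\lim_j\Psi(x^{k_j})=\zeta$. □

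We now come to the main step. Define

$$r_k:=\sum_{j\ge k}s_j^2 .$$

By (4.2), $r_k$ is finite and decreases to $0$. The interval $[r_{k+1},r_k]$ has length exactly $s_k^2$, and the same $s_k$ bounds the subgradient in (4.3). This is what removes the lag.

**Proposition 4.1** *Let $H$ be a KL function. Then there are $N\ge1$, $\eta\in(0,1]$ and a nonincreasing integrable function $h:(0,\eta)\to(0,\infty)$ such that $r_N<\eta$ and*

$$s_k\,h(r_k)\ge1\qquad\text{for all }k\ge N\text{ with }r_k>0.\tag{4.6}$$

*If $H$ has exponent $\theta$, one can take $h(t)=Ct^{-\tau}$ with $\tau:=\max\{\theta,\frac12\}$ and some $C>0$.*

*Proof* The accumulation points of $\{z^k\}$ form a compact set. By Theorem 4.1, this set lies in $\operatorname{dom}\partial H$, and $H=\zeta$ on it. As in [5], cover it by finitely many of the neighborhoods that Definition 2.1 provides at its points. Call them $U_1,\dots,U_m$, with data $\eta_i,\phi_i$, and let $\eta:=\min\{1,\eta_1,\dots,\eta_m\}$. Choose $N$ so that $z^k\in\bigcup_iU_i$, $H(z^k)<\zeta+\eta$ and $r_k<\eta$ for all $k\ge N$. By (4.3),

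$$As_k\sum_{i=1}^m\phi_i'(H(z^k)-\zeta)\ge1\qquad\text{for all }k\ge N\text{ with }H(z^k)>\zeta.\tag{4.7}$$

Next, (4.2) gives

$$r_k=d_{k-1}^2+2d_k^2+2\sum_{j>k}d_j^2\le2s_k^2+\frac2\delta\big(H(z^k)-\zeta\big).$$

Hence $\kappa r_k\le\max\{s_k^2,\,H(z^k)-\zeta\}$, where $\kappa:=\delta/(2\delta+2)<1$. Set

$$h(t):=\frac1{\sqrt{\kappa t}}+A\sum_{i=1}^m\phi_i'(\kappa t),\qquad0<t<\eta .$$

This function is positive, nonincreasing and integrable. Let $k\ge N$ and $r_k>0$. If $\kappa r_k\le s_k^2$, the first term of $h$ gives (4.6). If $\kappa r_k\le H(z^k)-\zeta$, the second term gives (4.6), by (4.7) and the monotonicity of the $\phi_i'$.

If $\phi_i(t)=c_it^{1-\theta}$ for all $i$, then $h(t)\le Ct^{-\tau}$ on $(0,\eta)\subseteq(0,1)$ for some $C>0$. Enlarging $h$ preserves (4.6). □

Integrating $h$ proves [9, Theorem 4.2].

**Theorem 4.2** (Global convergence) *Under the assumptions on (1.1), let $\{x^k\}$ be generated by EPDCA with $\bar\beta<1$, and let $\mu\in[L\bar\beta^2,L]$. If $H$ is a KL function, then $\sum_{k\ge1}\|x^k-x^{k-1}\|<\infty$, and $\{x^k\}$ converges to a stationary point $x^*$ of $\Psi$.*

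*Proof* For $j\ge N$ with $s_j>0$, (4.6) and the monotonicity of $h$ give

$$d_j\le s_j\le s_j^2\,h(r_j)\le\int_{r_{j+1}}^{r_j}h(t)\,dt .$$

If $s_j=0$, both ends of this chain vanish. Summing over $j$ shows that $\sum_jd_j<\infty$. So $\{x^k\}$ has a limit $x^*$, and

$$\|x^k-x^*\|\le\sum_{j\ge k}d_j\le\int_0^{r_k}h(t)\,dt\qquad(k\ge N).\tag{4.8}$$

The bounded sequence $\{z^k\}$ has an accumulation point, so $x^*$ is stationary by Theorem 4.1. □

Integrating $h^2$ gives the rates of [9, Theorem 4.3].

**Theorem 4.3** (Rate of convergence) *In the setting of Theorem 4.2, let $H$ be a KL function with exponent $\theta\in[0,1)$.*

- (i) *If $\theta=0$, then $x^k=x^*$ for all large $k$.*
- (ii) *If $\theta\in(0,\frac12]$, there are $C_1>0$ and $q\in(0,1)$ with $\|x^k-x^*\|<C_1q^k$ for all large $k$.*
- (iii) *If $\theta\in(\frac12,1)$, there is $C_2>0$ with $\|x^k-x^*\|<C_2k^{-\frac{1-\theta}{2\theta-1}}$ for all large $k$.*

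*Proof* All three statements hold if $\{x^k\}$ is eventually constant, so suppose that it is not. Then $r_k>0$ for every $k$, and $H(z^k)>\zeta$ for every $k$ by (4.2).

If $\theta=0$, the $\phi_i'$ can be taken constant, and (4.7) contradicts $s_k\to0$. This proves (i).

Now let $\theta>0$ and $h(t)=Ct^{-\tau}$. Squaring (4.6) gives

$$1\le s_j^2\,h(r_j)^2\le\int_{r_{j+1}}^{r_j}h(t)^2\,dt\qquad(j\ge N).$$

We sum this over $N\le j<k$ and evaluate the integral in (4.8). For $k>N$, the results are

$$k-N\le C^2\int_{r_k}^1t^{-2\tau}\,dt,\qquad\|x^k-x^*\|\le\frac C{1-\tau}\,r_k^{1-\tau}.\tag{4.9}$$

If $\theta\le\frac12$, then $\tau=\frac12$, and the first inequality says that $r_k\le e^{-(k-N)/C^2}$. The second then gives (ii) with $q=e^{-1/(2C^2)}$.

If $\theta>\frac12$, then $\tau=\theta$, and the first inequality gives $k-N\le C^2r_k^{1-2\theta}/(2\theta-1)$. Thus $r_k=O(k^{-1/(2\theta-1)})$, and the second gives (iii). □

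**Remark 4.1** The closest earlier proofs are those of [9, 11, 15]. Alternatively, one can feed their basic estimates into the abstract arguments of [4, 8, 13]. The table shows where the present proof saves work.

| Step | Earlier proofs | Present proof |
|---|---|---|
| Measure of progress | Gap in the potential, or remaining length | The tail sum $r_k$ throughout |
| Role of $H(z^k)$ | Sufficient decrease at each step | Its limit and the lower bound (4.2) |
| Finite length | Concavity, then absorption of lagging steps | Integral of $h$ |
| Linear rate | A separate contraction inequality | Integral of $h^2$ |
| Polynomial rate | An implicit recursion, solved by cases | The same integral |

The descent and subgradient estimates and the finite covering are common to both approaches, and they are proved in full above. The only added step is the bound $\kappa r_k\le\max\{s_k^2,H(z^k)-\zeta\}$, together with the square-root term that it puts into $h$.

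**Remark 4.2** The proofs in [9] divide by $T=(\mu-L\beta_k^2)/2$; see [9, (4.19)]. For $\mu=L\bar\beta^2$, this number is zero whenever $\beta_k=\bar\beta$, so that endpoint would need a separate estimate there. The constants $\delta$, $A$ and $\kappa$ used here do not depend on $\mu$.

## 5 Conclusion

We have reproved the global convergence and rate theorems of Gao and Wen under their assumptions: a level-bounded objective, $\bar\beta<1$, and the KL property of $H$, with an exponent for the rates. Once progress is measured by the tail sum $r_k$, the KL inequality takes the form $s_kh(r_k)\ge1$. The integral of $h$ then bounds the length, and the integral of $h^2$ bounds the number of iterations. This part of the argument uses the algorithm only through Lemma 4.1 and Theorem 4.1, so it applies to any method for which those two statements hold.
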